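\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE The Oracle Cost of Knowing the Minimax Risk\\[4pt] over Symmetric Norm Balls}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This note determines how many evaluations of a symmetric norm on $\RR^n$ are needed to find, within a factor $A$, the Gaussian minimax risk over its unit ball. The answer is $n^{\gamma(A)+o(1)}$, with or without randomization, where $\gamma(1+\eps)\asymp\eps^{-1/2}$ and $\gamma(A)\sim(\log A)/(16A^2)$ as $A\to\infty$. We also determine the cost of an honest confidence ball of nearly minimax size. It is polynomial when the minimax risk is polynomially below $\sqrt n\,\sigma^2$, and zero when it is polynomially above.
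\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that one observes
\[
Y=\mu+\sigma\xi,\qquad \xi\sim N(0,I_n),
\]
where $\sigma$ is known and $\mu$ lies in the unit ball $K$ of a symmetric norm, that is, a norm invariant under permutations and sign changes of the coordinates. The norm is available only through an oracle that returns $\|x\|_K$ at any requested point $x$. The benchmark for estimating $\mu$ is the minimax risk
\[
\MM(K,\sigma)=\inf_{\widehat\mu}\sup_{\mu\in K}\EE_\mu\|\widehat\mu-\mu\|_2^2 .
\]

The order of $\MM$ is given by a local entropy equation \cite{N22}. For symmetric norms, Edmunds and Netrusov \cite{EN} expressed the entropy numbers of $K$ through
\[
u_s(K)=\sup_{a\in K}\Big(\sum_{j=1}^n\min\{a_j^*,a_s^*\}^2\Big)^{1/2},
\]
where $a^*$ is the decreasing rearrangement of $|a|$. Neykov \cite{N26} used their theorem to show that an estimator computable in polynomial time from the oracle is minimax up to a factor $\log n$.

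The guarantee in \cite{N26} is stated in terms of the minimax rate, which the algorithm never computes. Nor is it clear how to compute it: already $u_1(K)$, the Euclidean radius of $K$, is the \emph{maximum} of a convex function over $K$. One can therefore run the estimator without knowing how accurate it is. We ask: \emph{how many oracle calls does it take to know the minimax risk, or to attach a matching error bar to an estimate?}

For general convex bodies the task is out of reach. As $\sigma\to\infty$ the risk over an origin-symmetric body tends to its squared radius. With polynomially many calls this can be found only within a factor of order $n/\log n$, by B\'ar\'any and F\"uredi \cite{BF} and Brieden et al.\ \cite{BGK}. Symmetry helps, because sorted coordinates can be grouped into geometrically growing blocks \cite{BBC}. In this way Andoni et al.\ \cite{ANN} and Chakrabarty and Swamy \cite{CS} approximate any symmetric norm within $1+\eps$ using $n^{\widetilde O(1/\eps)}$ test vectors, which gives an upper bound of the same form for our problem. We know of no better upper bound, and of no lower bound for symmetric norms.

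We find the exact exponent. Let
\begin{equation}\label{eq:T}
T(K,\sigma)=\frac{n\sigma^2}{\sigma^2\vee\MM(K,\sigma)}\in[1,n],
\end{equation}
which is the factor by which the constraint reduces the risk, capped at $n$. Our main result, Theorem~\ref{thm:main}, is that
\[
T^{\gamma(A)+o(1)}
\]
calls are sufficient, and in the worst case necessary, to find $\MM$ within a factor $A>1$. The algorithm is deterministic and is not told $T$, while the lower bound allows randomization. The number $\gamma(A)$ is a covering exponent of the set of decreasing unit vectors, and we prove that
\[
\gamma(1+\eps)\asymp\frac1{\sqrt\eps}\quad(0<\eps\le1),\qquad
\gamma(A)\sim\frac{\log A}{16A^2}\quad(A\to\infty).
\]
Thus the exponent $1/\eps$ improves to $1/\sqrt\eps$ and no further, and every constant factor, however large, costs a positive power of $n$. With polylogarithmically many calls the best factor is of order $\sqrt{\log n}$ (Corollary~\ref{cor:polylog}).

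The data can sometimes replace the oracle. Suppose that $\MM\approx n^\beta\sigma^2$ with $0<\beta<1$. We show that an honest confidence ball of squared radius at most $A\MM$ costs $n^{(1-\beta)\gamma(A)+o(1)}$ calls if $\beta<1/2$, and none if $\beta>1/2$. In both cases an asymptotically minimax point estimate needs no calls.

Several ingredients are borrowed. The link between radii and coverings by spherical caps, and the device of hiding a spike on a Euclidean ball, are those of \cite{BGK}. The reduction of the risk to a radius extends known facts on $\ell_p$ balls \cite{DJ,Zhang}; see \cite[(2.31)]{JZ}. Our coverings use Maurey's sampling argument \cite{Pisier}. The role of $\sqrt n\,\sigma^2$ for confidence balls is classical \cite{Li,BD,Baraud}.

Section~\ref{sec:main} studies the exponent and proves the main result. Section~\ref{sec:conf} treats confidence balls, and Section~\ref{sec:disc} lists what remains open.

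\section{Algorithm and Main Result}\label{sec:main}

\subsection{Notation and Definitions}

By rescaling we take $\sigma=1$ and write $\MM(K)$. The unit balls of $\ell_2$ and $\ell_\infty$ are $B_2$ and $B_\infty$, and $\rad(K)=\max_{x\in K}\|x\|_2$. The letters $c,C$ denote positive constants, which are absolute unless parameters have been fixed beforehand.

The risk is monotone in $K$ and is at most $n\wedge\rad^2(K)$. For $a\ge1$, both $\MM(aK)=a^2\MM(K,1/a)$ and $\MM(K,a)=a^2\MM(K/a)$ are at most $a^2\MM(K)$. A symmetric norm ball is solid: shrinking coordinates in absolute value does not leave it. One call gives $r,R$ with $rB_2\subseteq K\subseteq RB_2$ and $R/r=n$ \cite{N26}.

\begin{definition}[Approximating the risk]
An algorithm queries $\|\cdot\|_K$ at adaptively chosen points and receives exact answers. Its cost is the number of calls. Its output $\widehat M$ is an $A$-approximation if $\widehat M\le\MM(K)\le A\widehat M$.
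\end{definition}

\begin{definition}[Covering the decreasing unit vectors]
Let $\cD_n=\{u\in\RR^n:u_1\ge\dots\ge u_n\ge0,\ \|u\|_2=1\}$. For $u,v\in\cD_n$, say that $v$ $A$-covers $u$ if $\ip uv^2\ge1/A$. Let $N_n(A)$ be the least size of a set $V\subseteq\cD_n$ such that every $u\in\cD_n$ is $A$-covered by a member of $V$.
\end{definition}

Padding $u$ with zeros, and truncating and renormalizing $v$, shows that $N_n(A)$ is nondecreasing in $n$. We will group coordinates in two ways.

\emph{Geometric blocks.} For $0<\delta\le1$, a $\delta$-partition splits $[n]$ into integer intervals $(a,a']$, each of which is a singleton or satisfies $a'\le(1+\delta)a$. There is one with at most $C\log(en)/\delta$ blocks. Let $P$ be the orthogonal projection that averages within blocks. It is an average of permutations, so $PK\subseteq K$. Identify $u\in\cD_n$ with the step function $u(t)=u_{\lceil t\rceil}$, equal to zero for $t>n$. Then $(Pu)(t)\ge u((1+\delta)t)$, and integrating the square gives
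\begin{equation}\label{eq:avg}
\|Pu\|_2^2\ge1/(1+\delta).
\end{equation}

\emph{Equal blocks.} For $s\in[n]$ and $m=\lfloor n/s\rfloor$, let $\iota_s:\RR^m\to\RR^n$ be the isometry that repeats each coordinate $s$ times, divides by $\sqrt s$ and pads with zeros. Then $K^{(s)}=\iota_s^{-1}(K)$ is a symmetric norm ball whose norm costs one call. For $\mu\in K$, the vector $z=\sqrt s\,(\mu_s^*,\mu_{2s}^*,\dots,\mu_{ms}^*)$ satisfies, coordinatewise,
\begin{equation}\label{eq:equal}
(\mu_s^*,\mu_{s+1}^*,\dots,\mu_n^*,0,\dots,0)\le\iota_sz\le\mu^* .
\end{equation}
In particular $z\in K^{(s)}$.

\subsection{The Exponent}

The first lemma is proved in the appendix.

\begin{lemma}\label{lem:gamma}
For $0<\delta\le1$, the set $\cD_n$ contains a Euclidean $\delta$-net of size at most $(en)^{C/\delta}$. For every $A>1$ the limit
\[
\gamma(A)=\lim_{n\to\infty}\frac{\log N_n(A)}{\log n}
\]
exists. The function $\gamma$ is continuous and nonincreasing, and $\gamma(A)\le C(1-1/A)^{-1/2}$.
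\end{lemma}

Random coverings cannot beat this exponent.

\begin{lemma}\label{lem:random}
Fix $A>1$ and $\eps>0$. Let $V$ be a random subset of $\cD_n$ with $\EE|V|\le q$, which $A$-covers each fixed $u\in\cD_n$ with probability at least $p>0$. Then $q/p\ge c\,n^{\gamma(A)-\eps}$.
\end{lemma}

\begin{proof}
Choose $A'>A$ with $\gamma(A')>\gamma(A)-\eps/2$. Let $W$ be the net of Lemma~\ref{lem:gamma} with $\delta=A^{-1/2}-A'^{-1/2}$. Take the union of $k=\lceil p^{-1}\log(3|W|)\rceil$ independent copies of $V$. It $A$-covers all of $W$ with probability at least $2/3$, and has size at most $2kq$ with probability at least $1/2$. A set that $A$-covers $W$ also $A'$-covers $\cD_n$. Hence $N_n(A')\le2kq\le C(q/p)\log(en)$.
\end{proof}

\begin{theorem}[Size of the exponent]\label{thm:gamma}
We have $\gamma(1+\eps)\asymp\eps^{-1/2}$ for $0<\eps\le1$, and
\[
\lim_{A\to\infty}\frac{A^2\gamma(A)}{\log A}=\frac1{16}.
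\]
In particular $\gamma(A)>0$ for every $A>1$.
\end{theorem}

\begin{proof}
\emph{Upper bound for large $A$.} We cover $u$ by combining one vector that is spread over all scales with a few flat vectors. Put
\[
\phi_k=k^{-1/2}\mathbf 1_{[k]},\qquad h^0_j=\sqrt j-\sqrt{j-1},\qquad H=\tfrac14\log n+2 .
\]
Then $\ip{h^0}{\phi_k}=1$ for every $k$, and $\|h^0\|_2^2\le H$. Fix $\delta\in(0,1)$ and $\tau\in(0,1/10)$. Take a $\delta$-partition with $D\le CH/\delta$ blocks, and let $h=Ph^0$. Then $\|h\|_2^2\le H$, and $\ip h{\phi_k}=1$ whenever $k$ is the right endpoint of a block.

First let $u\in\cD_n$ be constant on blocks. Write $u=\sum_kc_k\phi_k$, where $k$ runs over the $D$ right endpoints and $c_k\ge0$. The $\phi_k$ are unit vectors with nonnegative inner products, so $\sum c_k^2\le1\le\sum c_k$. Set
\[
S=\Big(\sum_kc_k\Big)^2=\ip uh^2\in[1,D],\qquad x=S/H .
\]
If $x\ge\tau$, then $h/\|h\|_2$ already $(1/\tau)$-covers $u$.

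Otherwise let $y=\tau-x$ and $J=\lceil Sy\rceil\le D$. Draw $k_1,\dots,k_J$ independently with probabilities $c_k/\sqrt S$, and put
\[
w=\frac{\sqrt S}J\sum_{i=1}^J\phi_{k_i},\qquad v=\frac{\sqrt S}Hh+yw .
\]
We have $\EE w=u$, $\EE\|w\|_2^2\le1+1/y$ and $\ip hw=\sqrt S$. Therefore
\[
\EE\frac{\ip uv^2}{\|v\|_2^2}\ge\EE\big[2\ip uv-\|v\|_2^2\big]\ge2(x+y)-(x+2xy+y^2+y)\ge\tau-\tau^2 .
\]
Call the tuple $(k_i)$ good if $\ip uv^2/\|v\|_2^2\ge\tau-2\tau^2$. This ratio is at most one, so the tuple is good with probability at least $\tau^2$. By Cauchy--Schwarz, a \emph{uniformly} random $J$-tuple of endpoints is good with probability at least
\[
\tau^4\Big(D\sum_kc_k^2/S\Big)^{-J}\ge\tau^4(S/D)^J .
\]
Moreover, writing $x=\tau z$ and using that $z\log(1/z)$ is bounded on $(0,1]$,
\[
J\log\frac DS\le\log D+Hx(\tau-x)\log\frac C{\delta x}\le\log D+\frac{H\tau^2}4\log\frac{C'}{\delta\tau}.
\]

Now define a random set $V$ that does not depend on $u$. Choose $J$ uniformly in $[D]$, and then a uniform $J$-tuple of endpoints. Let $V$ be a $\tau^2/2$-net, of size at most $C/\tau^2$, of the arc of unit vectors in the cone generated by $h$ and $\sum_i\phi_{k_i}$. It $(\tau-3\tau^2)^{-1}$-covers each block-constant $u$ with probability at least
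\[
\tau^4D^{-2}\exp\Big(-\frac{H\tau^2}4\log\frac{C'}{\delta\tau}\Big).
\]
For general $u\in\cD_n$ and $v\in V$ we have $\ip uv=\ip{Pu}v$, so by \eqref{eq:avg} we lose only a factor $1+\delta$. Lemma~\ref{lem:random} yields
\[
\gamma\Big(\frac{1+\delta}{\tau-3\tau^2}\Big)\le\frac{\tau^2}{16}\log\frac{C'}{\delta\tau}.
\]
Letting $\tau\to0$ and then $\delta\to0$ gives $\limsup A^2\gamma(A)/\log A\le1/16$.

\medskip
\emph{Lower bound for large $A$.} We construct a random $u$ that any fixed $v$ is unlikely to cover. Regard vectors as step functions in $L^2(0,\infty)$, and let $\psi_t=e^{-t/2}\mathbf 1_{(0,e^t]}$. Then $\ip{\psi_t}{\psi_{t'}}=e^{-|t-t'|/2}$.

Fix $\eta\in(0,1/8]$, let $A$ be large depending on $\eta$, and set
\[
\kappa=1-2\eta,\qquad\ell=8A,\qquad S=\Big\lfloor\frac{\log n}{\ell+\sqrt\ell}\Big\rfloor .
\]
Assume $S\ge2$. Place intervals $I_1,\dots,I_S$ of length $\ell$ in $[0,\log n]$, each preceded by a gap of length $\sqrt\ell$. Draw $t_i\in I_i$ uniformly and independently. Let $Q$ be the orthogonal projection onto functions that are constant on every $(j-1,j]$, and let $u\in\cD_n$ be the normalization of $Q\sum_i\psi_{t_i}$. The summands are nonnegative, so
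\[
\Big\|Q\sum_i\psi_{t_i}\Big\|_2^2\ge\sum_i\|Q\psi_{t_i}\|_2^2\ge\sum_i(1-e^{-t_i})\ge S-1 .
\]
Fix an element of $\cD_n$, and let $v$ be its positive multiple with $\|v\|_2^2=(S-1)/A$. Put $p_i=\ip v{\psi_{t_i}}\ge0$. If the element $A$-covers $u$, then $\sum_ip_i\ge(S-1)/A$, and so
\begin{equation}\label{eq:event}
2\sum_ip_i-\|v\|_2^2\ge(S-1)/A .
\end{equation}

We need two lower bounds on $\|v\|_2^2$. Hardy's inequality reads $\int\ip v{\psi_t}^2dt\le4\|v\|_2^2$, whence
\begin{equation}\label{eq:hardy}
\sum_i\frac\ell4\EE p_i^2\le\|v\|_2^2 .
\end{equation}
Next let $m_i=\max_{t\in I_i}\ip v{\psi_t}$, attained at $t_i^*$, and let $\chi_i=(2\sqrt\ell)^{-1}\int_{I_i}\psi_t\,dt$. Since $\int e^{-|t|/2}dt=4$ and $I_i,I_j$ are at distance at least $|i-j|\sqrt\ell$, we have for every $i$
\[
\sum_j\ip{\chi_i}{\chi_j}\le1,\qquad
\sum_j\ip{\psi_{t_i^*}}{\psi_{t_j^*}}\le1+\frac C{\sqrt\ell},\qquad
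\sum_j\big(\ip{\psi_{t_i^*}}{\chi_j}+\ip{\chi_i}{\psi_{t_j^*}}\big)\le\frac C{\sqrt\ell}.
\]
The Gram matrix of these $2S$ vectors has nonnegative entries, so its operator norm is at most its largest row sum. Thus
\begin{equation}\label{eq:bessel}
\sum_i\Big(m_i^2+\frac\ell4(\EE p_i)^2\Big)\le\Big(1+\frac C{\sqrt\ell}\Big)\|v\|_2^2 .
\end{equation}
Add $\eta$ times \eqref{eq:hardy} to $\kappa$ times \eqref{eq:bessel}. For large $A$ the resulting right side is at most $\|v\|_2^2$. Hence \eqref{eq:event} implies $\sum_iG_i\ge(S-1)/A$, where
\[
G_i=2p_i-\kappa m_i^2-\frac{\kappa\ell}4(\EE p_i)^2-\frac{\eta\ell}4\EE p_i^2 .
\]

The $G_i$ are independent. Let $\theta=\kappa^2\log\ell$. Taylor's formula gives $e^{2\theta p_i}\le1+2\theta p_i+2\theta^2p_i^2e^{2\theta m_i}$, and $e^{\theta(2m_i-\kappa m_i^2)}\le e^{\theta/\kappa}=\ell^\kappa$. Therefore
\[
\log\EE e^{\theta(2p_i-\kappa m_i^2)}\le2\theta\,\EE p_i+2\theta^2\ell^\kappa\,\EE p_i^2 .
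\]
For large $A$ we have $2\theta\ell^\kappa\le\eta\ell/4$, and then
\[
\log\EE e^{\theta G_i}\le\theta\Big(2\EE p_i-\frac{\kappa\ell}4(\EE p_i)^2\Big)\le\frac{4\theta}{\kappa\ell}=\frac\theta{2\kappa A}.
\]
By Markov's inequality,
\begin{equation}\label{eq:cap}
\sup_{v\in\cD_n}\PP(v\text{ $A$-covers }u)\le\exp\Big\{-\frac{\kappa^2\log(8A)}A\Big(S-1-\frac S{2\kappa}\Big)\Big\}.
\end{equation}
The reciprocal of the right side is a lower bound for $N_n(A)$, so
\[
\gamma(A)\ge\frac{\kappa^2\log(8A)}{A(8A+\sqrt{8A})}\Big(1-\frac1{2\kappa}\Big).
\]
Letting $A\to\infty$ and then $\eta\to0$ gives the constant $1/16$. By monotonicity, $\gamma$ is positive everywhere.

\medskip
\emph{The case $A=1+\eps$.} The upper bound is in Lemma~\ref{lem:gamma}. Since $\gamma(2)>0$, the lower bound needs proof only for small $\eps$.

For an integer $M\ge1$ and large $n$, let $x_0=M$, $x_{i+1}=x_i+\lfloor x_i/M\rfloor$ and $S=\lfloor\frac M2\log(n/M)\rfloor$. Then $x_{2S}\le n$. For $\omega\in\{0,1\}^S$, indexed from $0$, put $\omega_{S+i}=1-\omega_i$. Let $U_\omega$ equal $x_0^{-1/2}$ on $(0,x_0]$, equal $x_{i+\omega_i}^{-1/2}$ on $(x_i,x_{i+1}]$ for $0\le i<2S$, and vanish elsewhere. This vector is nonincreasing and $\|U_\omega\|_2^2\le3S/M$. On each block, its two possible restrictions differ by at least $c/M^3$ in squared norm.

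By the Varshamov--Gilbert bound there are $2^{S/8}$ words $\omega$ at mutual Hamming distance at least $S/8$. For any two of them, each of $U_\omega,U_{\omega'}$ exceeds the other on at least $S/8$ blocks. Treating $t\ge1$ and $t\le1$ separately, we get $\|U_\omega-tU_{\omega'}\|_2^2\ge cS/M^3$ for all real $t$. So the two vectors make an angle of at least $c_0/M$.

Two vectors that are $(1+\eps)$-covered by the same $v$ make an angle of at most $2\sqrt\eps$. Taking $M=\lfloor c_0/(3\sqrt\eps)\rfloor$ gives $N_n(1+\eps)\ge2^{S/8}$, and hence $\gamma(1+\eps)\ge cM$.
\end{proof}

\subsection{Algorithm and Main Result}

We first approximate a radius. We use the following consequence of the ellipsoid method \cite[Section~4.3]{GLS}. Let a convex body $L\subset\RR^D$ with $rB_2\subseteq L\subseteq RB_2$ be given by its gauge. Then a linear function can be maximized over $L$ to relative accuracy $\delta$, deterministically, with a number of calls polynomial in $D$, $\log(R/r)$ and $\log(1/\delta)$.

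\begin{lemma}\label{lem:radius}
For $A>1$ and $0<\delta\le1$, a deterministic algorithm finds $g$ with $g\le\rad^2(K)\le(1+\delta)^2Ag$ in at most $CN_n(A)(\log(en)/\delta)^C$ calls. Consequently, for fixed $A>1$ and $\eps>0$, the factor $A$ is achieved with at most $Cn^{\gamma(A)+\eps}$ calls.
\end{lemma}

\begin{proof}
Let $E$ be the range of $P$ for a $\delta$-partition with at most $C\log(en)/\delta$ blocks. For each $v$ in an optimal $A$-cover, find $x_v\in K\cap E$ that maximizes $\ip v\cdot$ within a factor $\sqrt{1+\delta}$. Return $g=\max_v\|x_v\|_2^2$.

Let $x=x^*$ attain the radius. Then $Px\in K\cap E$, and some $v$ in the cover $A$-covers $Px/\|Px\|_2$. Hence $g\ge\ip v{x_v}^2\ge\|Px\|_2^2/((1+\delta)A)$, and \eqref{eq:avg} gives the first claim. The second follows from the continuity of $\gamma$.
\end{proof}

Next we relate the risk to a radius. For $\lambda\ge0$ let
\[
f(\lambda)=\rad^2(K\cap\lambda B_\infty)=\max_{\mu\in K}\sum_j(\mu_j^2\wedge\lambda^2),\qquad b_\lambda=ne^{-\lambda^2/2}.
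\]
The function $f$ is continuous and nondecreasing, and $f(\lambda)/\lambda^2$ is nonincreasing. Let $\lambda_*\in[0,\sqrt{2\log n}]$ be the unique solution of $1\vee f(\lambda)=b_\lambda$.

Two standard bounds will be used. For one coordinate with mean $a$, soft thresholding at $\lambda$ has risk at most $2\lambda^{-3}e^{-\lambda^2/2}+a^2\wedge(1+\lambda^2)$ \cite[Chapter~8]{J}. So the soft thresholding estimator $\widehat\mu_\lambda$ satisfies
\begin{equation}\label{eq:soft}
\sup_{\mu\in K}\EE_\mu\|\widehat\mu_\lambda-\mu\|_2^2\le(1+\lambda^{-2})f(\lambda)+2\lambda^{-3}b_\lambda .
\end{equation}
In the other direction, the uniform prior on $\{\pm a\}$ has Bayes risk $a^2-a^2\EE\tanh^2(aY)\ge a^2(1-a^2-a^4)$. Independent random signs therefore give
\begin{equation}\label{eq:signs}
\MM(K)\ge\tfrac12f(\tfrac12)\ge\frac{f(\lambda)}{8\lambda^2}\qquad(\lambda\ge\tfrac12).
\end{equation}
The next two lemmas serve for large and for bounded $\lambda_*$ respectively. Their proofs are in the appendix.

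\begin{lemma}\label{lem:sparse}
As $\lambda_*\to\infty$, we have $\MM(K)/f(\lambda_*)\to1$, uniformly in $n$ and $K$.
\end{lemma}

\begin{lemma}\label{lem:dense}
Let $K,L$ be symmetric norm balls. Suppose that every $\mu\in K$ lies in $L$ once its $k$ largest coordinates in absolute value are set to zero. Then for $0<t<1$,
\[
\MM(K)\le\frac{\MM(L)+k}t+\frac2{1-t}\log\binom nk .
\]
\end{lemma}

All our lower bounds use the following bodies. Given $r>0$, $A'>1$, $s\in[n]$ and $u\in\cD_m$ with $m=\lfloor n/s\rfloor$, let
\begin{equation}\label{eq:pair}
K_0=rB_2,\qquad K_u=\operatorname{conv}\big(K_0\cup\{\text{signed permutations of }\sqrt{A'}\,r\,\iota_su\}\big).
\end{equation}
For a query $x\ne0$, let $v(x)\in\cD_m$ be the normalization of $\iota_s^\top x^*$.

\begin{lemma}\label{lem:hide}
If $v(x)$ does not $A'$-cover $u$, then $\|x\|_{K_u}=\|x\|_{K_0}$.
\end{lemma}

\begin{proof}
The assumption gives $\ip{x^*}{\iota_su}\le\|x\|_2/\sqrt{A'}$. By the rearrangement inequality, $\max_{z\in K_u}\ip xz=r\|x\|_2$. Hence $\|x\|_2^2\le r\|x\|_2\|x\|_{K_u}$, which says $\|x\|_{K_u}\ge\|x\|_{K_0}$. The reverse inequality holds because $K_0\subseteq K_u$.
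\end{proof}

\begin{theorem}[Oracle cost of the minimax risk]\label{thm:main}
Fix $A>1$ and $\eps>0$, and let $T$ be as in \eqref{eq:T}. The constants below depend only on $A$ and $\eps$.
\begin{enumerate}
\item[(a)] A deterministic algorithm returns an $A$-approximation for every $n$ and every symmetric norm ball $K\subset\RR^n$, after at most $C\,T^{\gamma(A)+\eps}$ calls.
\item[(b)] Suppose that a randomized algorithm returns an $A$-approximation with probability at least $2/3$ for every symmetric norm ball in $\RR^n$. Then for each $t\in[C,n]$ it makes at least $c\,t^{\gamma(A)-\eps}$ calls in expectation on the ball $\sqrt{n/t}\,B_2$, for which $t\le T\le2t$.
\end{enumerate}
In particular the worst-case cost in dimension $n$ is $n^{\gamma(A)+o(1)}$.
\end{theorem}

\begin{proof}
(a) Choose $A'\in(1,A)$ with $\gamma(A')\le\gamma(A)+\eps/4$, and a large constant $\lambda_0$. For $\lambda=\lambda_0,\lambda_0+1,\dots$, put $s=\lceil b_\lambda/\lambda^3\rceil$ and apply Lemma~\ref{lem:radius} with factor $A'$ to $(K\cap\lambda B_\infty)^{(s)}$. This ball has dimension at most $\lambda^3e^{\lambda^2/2}$. By \eqref{eq:equal}, the output $g_\lambda$ satisfies
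\begin{equation}\label{eq:g}
g_\lambda\le f(\lambda)\le A'g_\lambda+(s-1)\lambda^2\le A'g_\lambda+b_\lambda/\lambda .
\end{equation}
Stop at the first $\lambda$ with $1\vee g_\lambda\ge b_\lambda$. Then $\lambda\ge\lambda_*$.

\emph{Suppose that the search stops at some $\lambda>\lambda_0$.} It did not stop at $\lambda-1$, so
\[
1\vee f(\lambda-2)\le1\vee f(\lambda-1)\le(A+1)b_{\lambda-1}\le b_{\lambda-2}.
\]
Thus $\lambda-2\le\lambda_*\le\lambda$. By Lemma~\ref{lem:sparse} and the monotonicity properties of $f$, the numbers $f(\lambda)$ and $\MM(K)$ agree within a factor $1+\eta$, where $\eta\to0$ as $\lambda_0\to\infty$. Either $b_\lambda\le1$, in which case $s=1$, or $g_\lambda\ge b_\lambda$. In both cases \eqref{eq:g} gives $g_\lambda\le f(\lambda)\le(A'+1/\lambda)g_\lambda$. So $g_\lambda/(1+\eta)$ is an $A$-approximation when $\lambda_0$ is large. The number of calls is at most
\[
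C\lambda\big(\lambda^3e^{\lambda^2/2}\big)^{\gamma(A)+\eps/2}\le C'\big(e^{\lambda_*^2/2}\big)^{\gamma(A)+\eps},
\]
and $e^{\lambda_*^2/2}=n/(1\vee f(\lambda_*))\le2T$.

\emph{Suppose that it stops at $\lambda_0$.} Only a bounded number of calls has been made. Take a small constant $\delta\le e^{-\lambda_0^2/2}$ and let $s=\lceil\delta n\rceil$. The dimension of $K^{(s)}$ and the ratio of its outer and inner radii are both at most $1/\delta$. Querying a sufficiently fine net of the sphere, whose size depends only on $\delta$, gives a polytope $Q$ with $Q\subseteq K^{(s)}\subseteq(1+\delta)Q$. Let $K'\subseteq K$ be the convex hull of the signed permutations of $\iota_sQ$. Return $\MM(K')$, which requires no further calls.

If $n\le1/\delta$, then $s=1$ and $K\subseteq(1+\delta)K'$, so the output is a $(1+\delta)^2$-approximation. Otherwise $b_{\lambda_0}>1$, so $f(\lambda_0)\ge b_{\lambda_0}$, and \eqref{eq:signs} gives $\MM(K)\ge c(\lambda_0)n$. By \eqref{eq:equal}, Lemma~\ref{lem:dense} applies with $L=(1+\delta)K'$ and $k=s-1\le\delta n$. Taking $t=1-\sqrt\delta$ there gives
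\[
\MM(K')\le\MM(K)\le\MM(K')+Cn\sqrt\delta\log(e/\delta)
\]
with $C$ absolute. For small $\delta$ the output is an $A$-approximation.

(b) Choose $A'>A$ with $\gamma(A')\ge\gamma(A)-\eps/2$. Use \eqref{eq:pair} with $r^2=n/t\ge1$ and $s=\lceil A'r^2\rceil$, so that $m\ge\lfloor t/(2A')\rfloor$. By \eqref{eq:signs}, $r^2/2\le\MM(K_0)\le r^2$, which gives the claim about $T$.

The ball $K_u$ has squared radius $A'r^2$, attained at a point of $B_\infty$. For this ball, therefore, $\lambda_*^2\ge2\log(t/A')$ and $f(\lambda_*)=A'r^2$. For large $t$, Lemma~\ref{lem:sparse} gives $\MM(K_u)>Ar^2$ for every $u$. So no output is an $A$-approximation for both $K_0$ and $K_u$.

Let $V$ consist of the vectors $v(x)$, where $x$ runs over the nonzero queries made on $K_0$. Run the algorithm on $K_0$ and on $K_u$ with the same random choices. By Lemma~\ref{lem:hide} the two runs coincide unless $V$ $A'$-covers $u$. Hence $V$ does so with probability at least $1/3$, for every $u\in\cD_m$. Lemma~\ref{lem:random} gives $\EE|V|\ge c\,m^{\gamma(A')-\eps/2}$, as required.
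\end{proof}

Since \eqref{eq:cap} is nonasymptotic, it also settles the case of very few calls. The proof is in the appendix.

\begin{corollary}\label{cor:polylog}
For every sufficiently large fixed $a$, the best factor within which $(\log n)^a$ calls can approximate $\MM(K)$ for all $K$ is of order $\sqrt{\log n}$, with or without randomization.
\end{corollary}

\begin{remark}
The same bounds govern the Edmunds--Netrusov functional. From \eqref{eq:equal},
\[
\rad^2(K^{(s)})\le u_s^2(K)\le2\rad^2(K^{(s)}).
\]
Also $u_s^2(K_0)=r^2$ and $u_s^2(K_u)=A'r^2$. Hence for $A>2$, approximating $u_s^2(K)$ within a factor $A$ costs between $(n/s)^{\gamma(A)-o(1)}$ and $(n/s)^{\gamma(A/2)+o(1)}$ calls as $n/s\to\infty$.
\end{remark}

\section{Confidence Balls}\label{sec:conf}

We now let the algorithm see $Y$ before it chooses its queries. Fix $\alpha\in(0,1/2)$, $\beta\in(0,1)$ and $A>1$. Let $\mathcal K_{n,\beta}$ be the class of symmetric norm balls with
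\[
n^\beta/\log n\le\MM(K)\le n^\beta\log n .
\]
A procedure, possibly randomized, returns a center $\widehat\mu$ and a radius $\widehat\rho$. We require that for all $K\in\mathcal K_{n,\beta}$ and $\mu\in K$,
\begin{equation}\label{eq:honest}
\PP_\mu\big(\|\widehat\mu-\mu\|_2\le\widehat\rho\big)\ge1-\alpha,\qquad
\PP_\mu\big(\widehat\rho^{\,2}\le A\,\MM(K)\big)\ge1-\alpha .
\end{equation}
Let $q_n$ be the least worst-case number of calls of such a procedure.

\begin{theorem}[Oracle cost of an error bar]\label{thm:conf}
If $\beta<1/2$, then $q_n=n^{(1-\beta)\gamma(A)+o(1)}$. If $\beta>1/2$, then $q_n=0$ for all large $n$. For every $\beta\in(0,1)$, an estimator that makes no calls has worst-case risk $(1+o(1))\MM(K)$, uniformly over $K\in\mathcal K_{n,\beta}$.
\end{theorem}

\begin{proof}
\emph{The center.} Take $\widehat\mu=\widehat\mu_\lambda$ with $\lambda^2=2\log(n^{1-\beta}\log n)$. By \eqref{eq:signs}, $\lambda_*\to\infty$ uniformly over the class. Lemma~\ref{lem:sparse} then gives $b_{\lambda_*}=n^{\beta+o(1)}$, so $\lambda/\lambda_*\to1$ and $f(\lambda)/\MM(K)\to1$. Now \eqref{eq:soft} proves the last assertion. Since $\|\widehat\mu-\mu\|_2$ is a $1$-Lipschitz function of $\xi$ and $\MM(K)\to\infty$, Gaussian concentration gives, uniformly in $K$ and $\mu$,
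\begin{equation}\label{eq:loss}
\|\widehat\mu-\mu\|_2^2\le(1+o(1))\MM(K)\quad\text{with probability }1-o(1).
\end{equation}

\emph{Upper bounds.} Let $\widehat M$ be an $A'$-approximation with $1<A'<A$, and set $\widehat\rho^{\,2}=A\widehat M$. By \eqref{eq:loss}, this satisfies \eqref{eq:honest} for large $n$. Theorem~\ref{thm:main}(a) and the continuity of $\gamma$ give $q_n\le n^{(1-\beta)\gamma(A)+o(1)}$.

For $\beta>1/2$ we estimate the loss from the data, as in \cite{Li,BD}. Let
\[
\widehat L=\sum_j\big(Y_j^2\wedge\lambda^2+1-2\cdot\mathbf 1\{|Y_j|\le\lambda\}\big).
\]
The difference $\widehat L-\|\widehat\mu-\mu\|_2^2$ is the sum of the independent variables
\[
1-\xi_j^2+2\xi_j(Y_j-\widehat\mu_j)-2\cdot\mathbf 1\{|Y_j|\le\lambda\}.
\]
They are centered by Stein's identity, and have variance $O(\log n)$ because $|Y_j-\widehat\mu_j|\le\lambda$. By Chebyshev's inequality and \eqref{eq:loss}, the choice $\widehat\rho^{\,2}=\widehat L_++\sqrt n\log n$ satisfies \eqref{eq:honest} for large $n$. It uses no calls.

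\emph{Lower bound for $\beta<1/2$.} Fix $A'>A$. Use \eqref{eq:pair} with $r^2=n^\beta$ and $s=\lceil A'r^2\rceil$, so that $m\asymp n^{1-\beta}$. The risks of $K_0$ and $K_u$ lie in $[r^2/2,A'r^2]$, so both balls belong to the class.

We first show that the data do not reveal the spike. Let $\mu,\mu'$ be independent uniformly random signed permutations of $\nu=\sqrt{A'}\,r\,\iota_su$. Put $Z=\ip\mu{\mu'}$ and $w_j=\nu_j^2\le1$. For a uniform permutation $\pi$, the variables $w_{\pi(j)}$ are negatively associated \cite{JP}. In particular, the expectation of a product of nonnegative increasing functions, one of each variable, is at most the product of the expectations. Using also $\cosh x\le e^{x^2/2}$, and $e^{2x}\le1+7x$ on $[0,1]$, we get
\begin{equation}\label{eq:second}
\EE e^{2Z}\le\EE\prod_je^{2w_jw_{\pi(j)}}\le\prod_j\Big(1+\frac{7w_jA'r^2}n\Big)\le e^{7A'^2r^4/n}=1+o(1).
\end{equation}
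Let $\PP_u$ denote probability when $Y=\mu+\xi$ with this random $\mu$. The $\chi^2$ divergence of the law of $Y$ from $\PP_0=N(0,I_n)$ is $\EE e^Z-1=o(1)$. So the two laws are at total variation distance $o(1)$, uniformly in $u$.

Next, no center is close to $\mu$. If $\|\widehat\mu-\mu\|_2^2\le Ar^2$, then $\widehat\mu\neq0$ and $\ip{\widehat\mu/\|\widehat\mu\|_2}\mu^2\ge(A'-A)r^2$. Write $L_\mu=e^{\ip\mu Y-\|\mu\|_2^2/2}$, and let $\EE'$ average over $\mu$ alone. For any estimator, Markov's inequality and Cauchy--Schwarz give
\[
\PP_u\big(\|\widehat\mu-\mu\|_2^2\le Ar^2\big)
\le\frac{\EE_0\big\|\EE'[L_\mu\,\mu\mu^\top]\big\|_F}{(A'-A)r^2}
\le\frac{(\EE Z^2e^Z)^{1/2}}{(A'-A)r^2}=o(1).
\]
The last step uses \eqref{eq:second} and $Z^2e^Z\le C(1+e^{2Z})$.

Now run the procedure with the oracle for $K_0$. Call its output $(\widehat\mu,\widehat\rho)$, and let $E_u$ be the event that $v(x)$ $A'$-covers $u$ for one of its queries $x$. Outside $E_u$, the run with the oracle for $K_u$ is identical. Applying the first part of \eqref{eq:honest} to $K_u$, and the second part to $K_0$ with $\mu=0$, we obtain
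\[
1-\alpha\le\PP_u(E_u)+\PP_u(\widehat\rho^{\,2}>Ar^2)+o(1)\le\PP_0(E_u)+\alpha+o(1).
\]
Under $\PP_0$ the law of the queries does not depend on $u$. Lemma~\ref{lem:random} with $p=1/2-\alpha$ gives $q_n\ge m^{\gamma(A')-o(1)}$. Let $A'$ decrease to $A$.
\end{proof}

\section{Discussion}\label{sec:disc}

Over symmetric norm balls, attaining the minimax risk and knowing it have very different costs. Thresholding needs almost no information about the norm. Knowing the risk requires ruling out every way in which a vector of $K$ could spread its energy over about $\log T$ scales, and this takes a power of $T$ calls.

We have counted oracle calls only. In particular, when $T$ is bounded our algorithm evaluates the minimax risk of a known polytope, and we make no claim about the running time of that step. We also have no closed form for $\gamma$. The limit of $\sqrt\eps\,\gamma(1+\eps)$, if it exists, appears to be tied to the sharp constant in the $L^2$ entropy of monotone functions. Finally, the exponent in Theorem~\ref{thm:conf} drops from $\gamma(A)/2$ to zero at $\beta=1/2$. It would be interesting to describe the window $\MM\asymp\sqrt n\,\sigma^2$, where the data and the oracle should both be useful.

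\appendix

\section{Supplemental Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
\emph{The net.} For any probability measure on $\RR$, the monotone functions with values in $[0,1]$ have an $\eta$-net in $L^2$ of size at most $e^{C/\eta}$ \cite[Theorem~2.7.5]{VW}.

Split $[n]$ into the $D=\lfloor\log_2n\rfloor+1$ blocks $[2^i,2^{i+1})\cap[n]$. Every $u\in\cD_n$ satisfies $\sum_i2^iu_{2^i}^2\le2$. So the integers $k_i=\lceil\sqrt{2^iD}\,u_{2^i}\rceil$ sum to at most $3D$, and there are at most $16^D$ possible sequences $(k_i)$. Given this sequence, the restriction of $u$ to block $i$ is monotone with values in $[0,k_i/\sqrt{2^iD}]$. It can therefore be approximated in Euclidean norm within $\delta/(2\sqrt D)$ from a list of size $e^{Ck_i/\delta}$.

Combining the lists covers $\cD_n$ by $e^{CD/\delta}$ balls of radius $\delta/2$. Moving the centers into $\cD_n$ gives the $\delta$-net. Since $\|u-v\|_2\le\delta$ implies $\ip uv^2\ge1-\delta^2$, we get
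\begin{equation}\label{eq:crude}
\log N_n(A)\le C(1-1/A)^{-1/2}\log(en).
\end{equation}

\emph{The limit.} Let $\overline g(\rho)$ and $\underline g(\rho)$ be the upper and lower limits of $\log N_n(1/\rho)/\log n$. Both are nondecreasing in $\rho$. Fix $0<\rho<\rho_1<1$ and $p\in(0,1)$, and put $\rho'=\rho+p(\rho_1-\rho)/2$. We claim that
\begin{equation}\label{eq:sub}
\overline g(\rho')\le\underline g(\rho)+Cp(1-\rho_1)^{-1/2}.
\end{equation}
Letting $p\to0$ in \eqref{eq:sub} shows that the limit exists. Then \eqref{eq:sub} shows that it is locally Lipschitz, which completes the proof.

To prove the claim, take integers $M\ge2$ and $m\ge2M$, and let $b=\lfloor m/M\rfloor$. By monotonicity in $n$ it suffices to consider $n=Mb^k$. Split $[n]$ into $k$ pieces. The first is $(0,Mb]$, divided into singletons. For $i\ge2$ the $i$th is $(Mb^{i-1},Mb^i]$, divided into blocks of length $b^{i-1}$. This is a $(1/M)$-partition, and every piece consists of at most $m$ equal blocks.

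For $u\in\cD_n$ write $Pu=\sum_iw_iu^{(i)}$, where $w_i\ge0$ and $u^{(i)}$ is a unit vector supported on piece $i$. Each $u^{(i)}$ is isometrically identified with an element of $\cD_{m'}$ for some $m'\le m$. For the $\lceil pk\rceil$ largest $w_i$, cover $u^{(i)}$ by a vector $v^{(i)}$ from an optimal $(1/\rho_1)$-cover. For the other $i$, use an optimal $(1/\rho)$-cover. By \eqref{eq:avg}, the numbers $y_i=\ip u{v^{(i)}}$ satisfy
\[
\|y\|_2^2\ge\frac{p\rho_1+(1-p)\rho}{1+1/M}.
\]
From a fixed net of the unit sphere of $\RR^k$, of size at most $(3M)^k$, pick $z$ with $\ip yz\ge(1-1/M)\|y\|_2$. Then $v=\sum_iz_iv^{(i)}$ is a unit vector, and $\ip u{v^*}\ge\ip uv=\ip yz$. For $M$ large, $v^*$ therefore $(1/\rho')$-covers $u$. Counting the possible vectors $v$ gives
\[
\log N_n(1/\rho')\le k\log(6M)+\lceil pk\rceil\log N_m(1/\rho_1)+k\log N_m(1/\rho).
\]
Divide by $\log n$ and let $k\to\infty$. Then let $m\to\infty$ along a sequence attaining $\underline g(\rho)$. Since $\log b/\log m\to1$, the bound \eqref{eq:crude} gives \eqref{eq:sub}.
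\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
We follow the argument used for $\ell_p$ balls \cite{DJ,Zhang,J}. Write $\lambda=\lambda_*\ge1$ and $f=f(\lambda)$. If $f\ge1$, then $b_\lambda=f$, and \eqref{eq:soft} gives the upper bound. If $f<1$, then $K\subseteq\lambda B_\infty$, so $\MM(K)\le\rad^2(K)=f$.

For the lower bound fix $\eta\in(0,1/2)$. Take $\mu\in K\cap\lambda B_\infty$ with $\|\mu\|_2^2=f$. Set the last $\lfloor\eta n\rfloor$ coordinates of $(1-\eta)\mu^*$ to zero and call the result $\nu$. Then $\|\nu\|_2^2\ge(1-\eta)^3f$. The number $k$ of coordinates of $\nu$ that exceed $\eta$ is at most $b_\lambda/\eta^2$.

We define a product prior on the signed permutations of $\nu$. Each coordinate $a\le\eta$ receives a random sign, and contributes at least $(1-2\eta^2)a^2$ to the Bayes risk. If $k\ge1$, each larger coordinate is moved to a uniformly random position in its own group of $m$ zeroed positions, where
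\[
m=\lfloor\eta n/k\rfloor\ge\lfloor\eta^3e^{\lambda^2/2}\rfloor .
\]
For large $\lambda$ its height satisfies $a\le(1-\eta)\lambda\le(1-\eta/2)\sqrt{2\log m}$.

Such a coordinate contributes $a^2(1-\EE p_I)$, where $p_I$ is the posterior probability of its true position $I$. The posterior is proportional to $e^{aY_i}$ on the group, so
\[
1/p_I\ge\#\{i\ne I:\xi_i\ge a+\xi_I\}.
\]
With probability tending to one, $a+\xi_I\le(1-\eta/4)\sqrt{2\log m}$. The number of $\xi_i$ above this level is binomial with mean tending to infinity. Hence $\EE p_I\to0$, uniformly in $a$. Summing the contributions gives $\MM(K)\ge(1-2\eta^2)(1-\eta)^3f$ for large $\lambda$, and $\eta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Let $X$ have any prior on $K$. Let $S$ be the set of its $k$ largest coordinates in absolute value, with ties broken by index, and let $Y_\tau=\sqrt\tau X+\xi$. Write $a(\tau)$ for the Bayes risk of estimating $X$ from $Y_\tau$, and $b(\tau)$ for the Bayes risk of estimating it from $(Y_\tau,S)$. Both are nonincreasing, and $a\ge b$.

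The identity $I(X;Y_1)=\frac12\int_0^1a(\tau)\,d\tau$ of \cite{GSV}, applied also conditionally on $S$, gives
\[
\frac{1-t}2\big(a(1)-b(t)\big)\le\frac12\int_0^1(a-b)=I(X;Y_1)-I(X;Y_1\mid S)=I(S;Y_1)\le\log\binom nk .
\]
Given $S$, estimate the coordinates in $S$ by those of $Y_t/\sqrt t$, at cost $k/t$. Replacing these observations by fresh noise produces an observation of a point of $L$ at noise level $t^{-1/2}$. Hence
\[
b(t)\le k/t+\MM(L,t^{-1/2})\le(k+\MM(L))/t .
\]
Since $K$ is compact, the minimax theorem identifies $\MM(K)$ with the supremum of $a(1)$ over all priors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:polylog}]
Let $n$ be large, and recall $\phi_k$, $h^0$ and $H$ from the proof of Theorem~\ref{thm:gamma}. Writing $u\in\cD_n$ as $\sum_{k\le n}c_k\phi_k$ with $c_k\ge0$, we get
\[
1=\sum_kc_k\ip u{\phi_k}\le\ip u{h^0}\cdot\sqrt2\max_i\ip u{\phi_{2^i}}.
\]
So $h^0/\|h^0\|_2$ and the vectors $\phi_{2^i}$ form a $\sqrt{2H}$-cover. By Lemma~\ref{lem:radius} with $\delta=1$, each value $f(\lambda)$ can be found within a factor $C\sqrt{\log n}$ using $(\log n)^C$ calls. The same is then true of
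\[
F=\max\big\{f(\lambda)\wedge b_\lambda:\ 2\lambda^2\in\{1,2,\dots\},\ \lambda^2\le2\log n\big\}.
\]
Since $f(\lambda)\le n\lambda^2$, we have $\lambda_*^2\ge1/2$. The largest grid point not exceeding $\lambda_*$ shows that $F\ge f(\lambda_*)/2$, and monotonicity gives $F\le f(\lambda_*)$. Finally $f(\lambda_*)\asymp\MM(K)$. For large $\lambda_*$ this is Lemma~\ref{lem:sparse}, and for bounded $\lambda_*$ both sides are of order $n$ by \eqref{eq:signs}.

For the lower bound, use \eqref{eq:pair} with $s=1$ and $A'r^2=1/4$. Then $\MM(K_0)\le r^2$, while $\MM(K_u)\ge A'r^2/2$ by \eqref{eq:signs}. As in the proof of Theorem~\ref{thm:main}(b), the queries of an algorithm that achieves the factor $A'/3$ must $A'$-cover each $u$ with probability at least $1/3$. Average over the random $u$ of \eqref{eq:cap}, with $\kappa=3/4$. For $C\le A'\le c\log n$, the number of calls is at least
\[
\tfrac13\exp\big(c\,A'^{-2}\log A'\,\log n\big).
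\]
This exceeds $(\log n)^a$ when $A'=c_a\sqrt{\log n}$ and $c_a$ is small enough.
\end{proof}

\end{document}
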